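# The Price of an Arbitrary Initialization in Iteratively Reweighted Least Squares for Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerman, Li, Maunu and Zhang proved that the Fast Median Subspace algorithm with dynamic smoothing recovers a subspace from every initialization when there are enough inliers. We ask how many of these inliers are needed only because the initialization is arbitrary. For the Haystack model with $N$ outliers and a $d$-dimensional subspace of $\mathbb R^D$, in a high-dimensional regime, we find the threshold for dimension-free global linear convergence, including its constant, and we compute the rate. The threshold is governed by a bias: isotropic outliers, once reweighted, pull the algorithm toward its current iterate. The bias is negligible for $N\ll D^3$. For $N\gg D^3$ and equal variances, it sets the critical inlier-to-outlier ratio at $d/D^2$, whereas the previous guarantee required order $d/D$. Random initialization has its own sharp threshold. A parameter-free correction of the update removes the bias.

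## 1 Introduction

Robust subspace recovery (RSR) seeks a $d$-dimensional subspace $L_\star\subset\mathbb R^D$ that contains part of a dataset, the inliers, while the remaining points are outliers. The Fast Median Subspace (FMS) algorithm of Lerman and Maunu (2018) does this by iteratively reweighted least squares (IRLS). Lerman, Li, Maunu and Zhang (2025) added a dynamic smoothing rule. They showed that, under conditions on the data, the resulting method, FMS-DS, converges linearly from *every* initialization.

This is unusual for a nonconvex method. The smoothed energy has critical points other than its minimizer, and gradient descent started at one of them never moves. FMS-DS can jump away from such a point, because each of its steps solves a full eigenproblem. This suggests a question.

> How many inliers does it take to guarantee the jump, and is this more than the same algorithm needs from a random or a spectral initialization?

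### 1.1 Contributions

We answer the question in the Haystack model. Let $n_{\rm in}$ and $N$ count the inliers and outliers, and let $\sigma$ be the ratio of their typical norms. The answer depends on two numbers,
$$
\lambda=\frac{\sigma n_{\rm in}}{d\sqrt{N/D}},\qquad \kappa=\sqrt{\frac N{D^3}} .
$$
The first measures the signal, and the second measures the pull toward the current iterate. Our results hold when $d\to\infty$, $d\log N\ll D$ and $N\gg d^2D\log^2N$.

1. FMS-DS converges linearly from every initialization, with dimension-free constants, when
$$
\lambda>\lambda_c(\kappa):=1+\frac\kappa2+\sqrt{\kappa+\frac{\kappa^2}4}.
$$
The error eventually shrinks by the factor $(1+o(1))/\lambda$ per step (Theorem 1).
2. This threshold is sharp. Below it, some orbit stays almost orthogonal to $L_\star$ for any prescribed number of steps. In three broad regimes we find an orbit that never converges to $L_\star$ (Theorem 2).
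3. For bounded parameters with $\lambda>1$, the threshold for a uniformly random initialization is $\lambda=\kappa$. Initialization by principal component analysis (PCA) succeeds for all $\kappa$ once $\lambda>\max(1,1/\sigma)$ (Theorem 3).
4. A debiased update converges from every initialization when $\lambda>1$, whatever the value of $\kappa$ (Theorem 4).

The price of an arbitrary initialization is therefore the factor $\lambda_c(\kappa)$ in the number of inliers. It tends to one for $N\ll D^3$ and grows like $\sqrt{N/D^3}$ for $N\gg D^3$.

### 1.2 Paper Organization

Section 2 describes the model and earlier work. Section 3 recalls FMS-DS and introduces the correction. Section 4 states the theorems and gives the main arguments. The remaining proofs are in Section 5.

### 1.3 Notation

The projectors onto a subspace $L$ and onto its orthogonal complement are $P_L$ and $Q_L$. For $L_\star$ we write $P_\star$ and $Q_\star$. A *frame* is a matrix with orthonormal columns, of size $D\times d$ unless stated otherwise, and $U_\star$ is a frame spanning $L_\star$. We write $\|A\|$ for the operator norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\mu_j(A)$ for the $j$th largest eigenvalue. A scalar added to a matrix is a multiple of the identity. For $d$-dimensional subspaces, set
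$$
\Delta(L,L')=\frac{\|Q_LP_{L'}\|_F}{\sqrt d},\qquad s(L)=\Delta(L,L_\star),\qquad t(L)=\|P_L-P_\star\|=\|Q_\star P_L\|.
$$
Then $\Delta$ is a metric and $t/\sqrt d\le s\le t\le1$.

Limits are taken along a sequence of models with $D\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ depend only on parameters declared fixed. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. The error terms in the lemmas are uniform over subspaces and smoothing parameters.

## 2 Problem Setup and Related Work

### 2.1 Problem Formulation and Background

In the Haystack model (Lerman et al., 2015), the dataset $\mathcal X$ consists of independent points
$$
x_1,\dots,x_{n_{\rm in}}\sim\mathcal N(0,\sigma^2P_\star/d),\qquad y_1,\dots,y_N\sim\mathcal N(0,I/D).
$$
The algorithms are scale equivariant, so normalizing the outliers loses no generality. Let $n=n_{\rm in}+N$ and $F(L)=\sum_{x\in\mathcal X}\|Q_Lx\|$. With $Y=[y_1,\dots,y_N]$, define
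$$
\nu=\sqrt{N/D},\qquad W=\frac{YY^\top-\nu^2}{\nu},\qquad M_\theta=W+\theta P_\star,\qquad g(\theta)=\frac{(\theta-1)^2}{\theta}.
$$
The number $\lambda_c(\kappa)$ is the solution $\theta\ge1$ of $g(\theta)=\kappa$. Since $g(\theta)/\theta$ increases on $[1,\infty)$,
$$
\lambda\ge(1+\delta)\lambda_c\ \Rightarrow\ g(\lambda)\ge(1+\delta)\kappa,\qquad
1\le\lambda\le(1-\delta)\lambda_c\ \Rightarrow\ g(\lambda)\le(1-\delta)\kappa. \tag{1}
$$

We will often use the following case of the Davis–Kahan theorem. Let $B$ be symmetric with top $d$-dimensional eigenspace $L'$. If $BU=\mu U+R$ and $\mu>\mu_{d+1}(B)$, then
$$
\|Q_{L'}U\|\le\frac{\|R\|}{\mu-\mu_{d+1}(B)}. \tag{2}
$$
The same holds in the Frobenius norm. Both bounds follow from $(B-\mu)Q_{L'}U=Q_{L'}R$.

### 2.2 Review of Related Work

#### 2.2.1 Robust Subspace Recovery

The closest work is Lerman et al. (2025). For fixed $\sigma$ and $d\ll D$, their Theorem 1 and Proposition 1 give global convergence of FMS-DS when $n\gtrsim D^3\log D$ and $n_{\rm in}/N\gtrsim d/D$. The ratio $d/(D-d)$ is the worst-case hardness threshold of Hardt and Moitra (2013). It is also the threshold of Tyler's M-estimator (Zhang, 2016; Lerman and Zhang, 2026).

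Isotropic outliers are known to allow smaller ratios. With PCA initialization and enough samples, any fixed inlier fraction suffices for approximate recovery by FMS (Lerman and Maunu, 2018) and for exact recovery by gradient descent (Maunu et al., 2019). Dual principal component pursuit tolerates $N\lesssim n_{\rm in}^2/(dD\log^2D)$ (Zhu et al., 2018). These results do not locate the transition for arbitrary initializations. Lerman and Maunu (2018) also raise the question of whether saddle points can hold the FMS iterates, and report no such example.

#### 2.2.2 Iteratively Reweighted Least Squares

Dynamic smoothing goes back to Daubechies et al. (2010). Global linear rates for convex problems appear in Kümmerle et al. (2021, 2026). Kaushik et al. (2024) derive exact asymptotics for reweighted linear regression with a fresh sample at each step. Here one sample is reused indefinitely, and the initialization may depend on it.

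#### 2.2.3 Spiked Matrices and Level Shifts

The eigenvalue $2+g(\theta)$ of $M_\theta$ and the squared overlap $1-\theta^{-2}$ are the classical formulas of the spiked matrix transition (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). We derive the quantitative form we need from a band reduction, as in Bloemendal and Virág (2016).

In quantum chemistry, a multiple of the current projector is deliberately added to an eigenproblem to stabilize it. This is called level shifting (Saunders and Hillier, 1973). We show that reweighted outliers create such a shift on their own. Our correction is similar in spirit to the Onsager term of message passing (Donoho et al., 2009).

## 3 FMS: Review and a Debiased Variant

### 3.1 The FMS-DS Algorithm

Given $\gamma\in(0,1)$, let $q(L)$ be the $(\lfloor\gamma n\rfloor+1)$th smallest of the distances $\|Q_Lx\|$, $x\in\mathcal X$. Put
$$
S_{L,\epsilon}=\sum_{x\in\mathcal X}\frac{xx^\top}{\max(\|Q_Lx\|,\epsilon)}.
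$$
Starting from $L^{(0)}$ and $\epsilon_{-1}=\infty$, FMS-DS computes
$$
\epsilon_k=\min\big(\epsilon_{k-1},q(L^{(k)})\big),\qquad L^{(k+1)}=\text{top $d$-dimensional eigenspace of }S_{L^{(k)},\epsilon_k}.
$$
Ties are broken arbitrarily. If $\epsilon_k=0$, the sequence is constant from then on. We write $s_k=s(L^{(k)})$.

Let $F_\epsilon$ be obtained from $F$ by replacing each distance $r\le\epsilon$ with $\epsilon/2+r^2/(2\epsilon)$. Each step minimizes a majorizer of this function, so
$$
F_{\epsilon_k}(L^{(k+1)})\le F_{\epsilon_k}(L^{(k)}) \tag{3}
$$
(Lerman et al., 2025, Lemma 2).

### 3.2 The Debiased Algorithm

Let $m=D-d$, let $y$ be an outlier, and let $r=\|Q_Ly\|$ for a fixed $L$. The vectors $P_Ly$ and $Q_Ly$ are independent, and $\mathbb E\chi_m^{-1}=\mathbb E\chi_m/(m-1)$. Hence
$$
\mathbb E\,\frac{yy^\top}{r}=\frac{\mathbb Er}{m}\,I+\frac{\mathbb Er}{m(m-1)}\,P_L. \tag{4}
$$
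The second term is the bias. The outliers have no preferred direction, but after reweighting they favor whichever subspace was used to compute the weights.

Its total size can be read off from $F(L)$. We define **debiased FMS-DS** by keeping the smoothing rule and taking the top eigenspace of
$$
S_{L^{(k)},\epsilon_k}-\frac{F(L^{(k)})}{m(m-1)}\,P_{L^{(k)}}.
$$

## 4 Theoretical Analysis

### 4.1 Main Result for Arbitrary Initialization

The following assumption is in force throughout.

**Assumption 1.** The numbers $\sigma>0$ and $\gamma_0=\gamma n/n_{\rm in}\in(0,1)$ are fixed, $\lambda$ has a fixed positive lower bound, $d\to\infty$, and
$$
\eta:=\sqrt{\frac{d\log N}{D}}+\frac{d\log N}{\nu}\longrightarrow0 .
$$

We also fix $\delta\in(0,1)$.

**Theorem 1 (Global linear convergence).** *Suppose $\lambda\ge(1+\delta)\lambda_c(\kappa)$. There are constants $C$ and $\rho<1$ such that, w.h.p., the iterates of FMS-DS satisfy*
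$$
\|P_{L^{(k)}}-P_\star\|\le C\rho^k\qquad\text{for all }L^{(0)}\text{ and all }k .
$$
*On the same event, every orbit that does not reach $L_\star$ in finitely many steps satisfies*
$$
\limsup_{k\to\infty}\Big|\lambda\,\frac{s_{k+1}}{s_k}-1\Big|=o(1).
$$

The proof uses four lemmas, which are proved in Section 5.1. In all lemmas and proofs we set $a=N\,\mathbb Er/m$ and let $\kappa$ denote the exact coefficient $a/((m-1)\nu)$ arising from (4). This changes $\kappa$ and $\lambda_c$ by a factor $1+o(1)$, which is absorbed by halving $\delta$.

*Proof of Theorem 1.* The first lemma describes the noise matrix.

**Lemma 1 (Spectrum).** *W.h.p. the following hold.*

(a) *$\|W\|\le2+C\eta$, and $v^\top Wv\le2\|Q_\star v\|+C\eta$ for all unit $v$. In particular, $\mu_1(M_\theta)\le2+g(\theta)+C\eta$ for $\theta\ge1$.*

(b) *$WU_\star$ is within $O(\eta)$ of a frame orthogonal to $L_\star$.*

(c) *For each $\theta\ge1+\delta$ there is a frame $V_\theta$ with $U_\star^\top V_\theta=\alpha_\theta I$, where $\alpha_\theta>0$ and $0\le\alpha_\theta^2-(1-\theta^{-2})\le C\eta/\theta$. Moreover, $M_\theta=\widehat M_\theta+O(\eta)$, where the symmetric matrix $\widehat M_\theta$ equals $2+g(\theta)$ on the span of $V_\theta$ and has norm at most $2$ on its orthogonal complement.*

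(d) *There is a frame $U_e$, orthogonal to $L_\star$ and to every $V_\theta$, with $U_e^\top WU_e=2+O(\eta)$.*

The next two lemmas control the reweighted data for all subspaces at once. Let $\psi(r)=1/\max(r,1/2)$.

**Lemma 2 (Outliers).** *W.h.p., for all $L$ and all index sets $\mathcal I$:*

(a) *$\sum_j\psi(\|Q_Ly_j\|)\,y_jy_j^\top=a+\nu\,(W+\kappa P_L+O(\eta))$.*

(b) *$\|\sum_{j\in\mathcal I}y_jy_j^\top\|\le C(1+|\mathcal I|\log N/D)$.*

(c) *Every outlier satisfies $0.9\le\|Q_\star y_j\|\le\|y_j\|\le1.1$. At most $Cd$ outliers have $\|Q_Ly_j\|<1/2$, and none do if $t(L)\le1/4$.*

**Lemma 3 (Inliers and the quantile).** *There are constants $c_0,C_0,C_1$ with the following property. Write $s=s(L)$, $t=t(L)$, $r_i=\|Q_Lx_i\|$, and*
$$
e(L)=s+\frac{C_1t}{\sqrt d},\qquad H_{L,\epsilon}=\frac1\nu\sum_i\frac{x_ix_i^\top}{\max(r_i,\epsilon)}.
$$
*W.h.p., for all $L\ne L_\star$:*

(a) *$n_{\rm in}^{-1}\sum_i(r_i-\sigma s)^2\le Ct^2/d$.*

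(b) *$c_0s\le q(L)\le\sigma s+C_0t/\sqrt d$.*

(c) *If $0<\epsilon\le\sigma s+C_0t/\sqrt d$, then*
$$
H_{L,\epsilon}\succeq(1-o(1))\frac{\lambda}{e(L)}P_\star,\qquad
\Big\|H_{L,\epsilon}-\frac\lambda sP_\star\Big\|\le\frac\lambda s\Big(o(1)+\frac{Ct}{\epsilon\sqrt d}\Big).
$$

Given a fixed $c_*>0$, call $(L,\epsilon)$ *admissible* if $L\neq L_\star$ and $c_*s(L)\le\epsilon\le q(L)$.

**Lemma 4 (One step).** *W.h.p., every admissible pair satisfies*
$$
B:=\frac{S_{L,\epsilon}-a}{\nu}=W+\kappa P_L+H_{L,\epsilon}+E,\qquad\|E\|\le C(c_*)\,\eta\,(1+\lambda s(L)).
$$
*The debiased matrix satisfies the same formula without the term $\kappa P_L$.*

In particular, when $s(L)$ is bounded below by a positive constant,
$$
B=M_{\lambda/s(L)}+\kappa P_L+o(\lambda). \tag{5}
$$

We work on the events of these lemmas. Let $L'$ be the iterate following $L$, let $U'$ be a frame for it, and let $\Lambda=U'^\top BU'$. Since $Q_\star H_{L,\epsilon}=0$, the equation $BU'=U'\Lambda$ gives
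$$
Q_\star U'\Lambda=Q_\star(W+E+\kappa P_L)U'. \tag{6}
$$
Steps 1, 2 and 4 below use only $\lambda\ge1+\delta$ and $\kappa\le C\lambda$. Both follow from the hypothesis, by (1).

**Step 1: Local contraction.** Let $(L,\epsilon)$ be admissible, with $e=e(L)$ small. Weyl's inequality and Lemma 3(c) give
$$
\Lambda\succeq\frac\lambda e\,(1-3e-o(1)).
$$
Taking operator norms in (6) yields $t(L')\le Ce$. Lemma 1(b) then gives
$$
\|WU'\|\le\|WU_\star\|+3t(L')\le1+Ce+o(1).
$$
Now take Frobenius norms in (6) and use $\|Q_\star P_L\|_F\le e\sqrt d$. This gives $s(L')\le(1/\lambda+Ce+o(1))e$. Since $d\to\infty$, the same bound holds for $e(L')$.

The constant $c_*$ enters only the $o(1)$ terms. Hence there are $\bar e\in(0,1)$ and $\rho<1$, independent of $c_*$, such that
$$
e(L)\le\bar e\quad\Longrightarrow\quad e(L')\le\rho\,e(L)\ \text{ and }\ t(L')\le Ce(L). \tag{7}
$$

**Step 2: The iterates are admissible.** Let $\bar s=\bar e/(1+C_1)$ and $c_*=c_0\bar s$. Let $k_0$ be the first index with $s_k<\bar s$. By Lemma 3(b), $\epsilon_k\ge c_0\min_{j\le k}s_j$, so the iterates are admissible for $k\le k_0$.

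We have $s\le e\le(1+C_1)s$, so $e(L^{(k_0)})\le\bar e$. If $e$ is nonincreasing from time $k_0$ to time $k$, then $s_j\ge s_k/(1+C_1)\ge\bar ss_k$ for $k_0\le j\le k$. The pair at time $k$ is then admissible too. By induction, (7) applies at every $k\ge k_0$, unless $L_\star$ has been reached. The first claim follows once we show that $k_0\le C$.

**Step 3: Leaving the region $s\ge\bar s$.** Define
$$
\Phi(L)=\frac{\langle W,P_L\rangle}{d}+2\lambda(1-s(L)),
$$
so that $|\Phi|\le C\lambda$. We show that each step from a subspace with $s=s(L)\ge\bar s$ increases $\Phi$ by at least $c\lambda$.

Put $\theta=\lambda/s$ and $g=g(\theta)$. By (1), $g\ge(1+\delta)\kappa$, and also $g\ge c\lambda$. Let $\mathcal V$ be the span of $V_\theta$, and let $L^\circ$ be the top eigenspace of $B^\circ=\widehat M_\theta+\kappa P_L$. We have
$$
\mu_d(B^\circ)\ge2+g,\qquad\mu_{d+1}(B^\circ)\le2+\kappa .
$$
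The gap is at least $c\lambda$. By (5) and the Davis–Kahan theorem, $\|P_{L'}-P_{L^\circ}\|=o(1)$.

If $u\in L^\circ$ is an eigenvector of $B^\circ$ with eigenvalue $\mu$, then $(\mu-\widehat M_\theta)Q_{\mathcal V}u=\kappa Q_{\mathcal V}P_Lu$. Thus $g\|Q_{\mathcal V}u\|\le\kappa\|Q_{\mathcal V}P_Lu\|$. Summing squares over an eigenbasis of $L^\circ$ gives
$$
\Delta(L^\circ,\mathcal V)\le\frac\kappa g\,\Delta(L,\mathcal V).
$$
This is where the threshold enters, since the factor is below one exactly when $g>\kappa$. Moreover, $\Delta(L,\mathcal V)\ge s-s(\mathcal V)\ge s-1/\theta$. Therefore
$$
\Delta(L,L^\circ)\ge\Big(1-\frac\kappa g\Big)\Big(1-\frac1\lambda\Big)\bar s\ge c .
$$
Since $\langle P_L,P_{L^\circ}-P_L\rangle\le0$, the spectral gap gives
$$
\langle\widehat M_\theta,P_{L^\circ}-P_L\rangle\ge\langle B^\circ,P_{L^\circ}-P_L\rangle\ge(g-\kappa)\,d\,\Delta(L,L^\circ)^2\ge c\lambda d .
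$$
Finally, with $s'=s(L')$, we have $2(s-s')\ge(s^2-s'^2)/s=\langle P_\star,P_{L'}-P_L\rangle/(ds)$. Hence
$$
\Phi(L')-\Phi(L)\ge\frac{\langle M_\theta,P_{L'}-P_L\rangle}{d}\ge c\lambda-o(\lambda).
$$
This proves $k_0\le C$.

**Step 4: The rate.** Fix the data and an orbit that does not terminate, and let $k\to\infty$. Then $\kappa\,t(L^{(k)})\to0$ and eventually $\|E\|\le C\eta$. By Lemma 1(b), all singular values of the right side of (6) are eventually $1+O(\eta)$.

The eigenvalues of $\Lambda$ differ from those of $H_{L^{(k)},\epsilon_k}$ on $L_\star$ by an amount bounded in $k$. By Lemma 3(c) and admissibility, the latter lie in $[c\lambda/s_k,C\lambda/s_k]$. So $Q_\star U'$ has bounded condition number, and $t(L^{(k)})\le Cs_k$ for all large $k$.

Inserting this bound into Lemma 3(c) shows that all eigenvalues of $\Lambda$ are $(1+o(1))\lambda/s_k$. By (6), all singular values of $Q_\star U'$ are $(1+o(1))s_k/\lambda$. ∎

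#### 4.1.1 Discussion of Assumptions

The critical number of inliers is
$$
\frac d\sigma\sqrt{\frac ND}\;\lambda_c(\kappa)\ \sim\
\begin{cases}\dfrac d\sigma\sqrt{N/D},&N\ll D^3,\\[2mm]\dfrac{dN}{\sigma D^2},&N\gg D^3.\end{cases}
$$
At the sample sizes of Lerman et al. (2025), this lowers the required ratio $n_{\rm in}/N$ by a factor of order $D$. Assumption 1 also allows smaller samples, and it allows every $\gamma_0<1$ in place of $\gamma_0\le1/2$. Their result remains more general in other respects, since it covers anisotropic covariances and all $d$.

Our thresholds are properties of the iteration, and we do not claim that they are computational limits for RSR. Methods based on pairwise correlations, such as that of Rahmani and Atia (2017), use different information.

### 4.2 Sharpness of the Threshold

**Theorem 2 (Trapped orbits).** *Suppose $\lambda\le(1-\delta)\lambda_c(\kappa)$.*

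(a) *For each fixed $k_1$, w.h.p. there is an initialization for which FMS-DS has $s_k=1-o(1)$ for all $k\le k_1$. In particular, the conclusion of Theorem 1 fails.*

(b) *Suppose also that one of the following holds:*

- (i) *$\lambda\le1-\delta$;*
- (ii) *$\lambda\to\infty$;*
- (iii) *$\lambda\ge1+\delta$ and $d^3\log N=o(D)$.*

*Then w.h.p. there is an initialization for which $s_k\ge0.8$ for all $k\ge0$.*

In cases (ii) and (iii) the trapping region is unstable, so we locate the orbit by the retraction method of Ważewski (1947). We also need an energy that can be compared across smoothing levels. Define
$$
\mathcal E_\epsilon(L)=\frac2\nu\sum_{x\in\mathcal X}\int_{\|Q_Lx\|}^{\|x\|}\frac{r\,dr}{\max(r,\epsilon)}=\mathcal E^{\rm in}_\epsilon(L)+\mathcal E^{\rm out}_\epsilon(L).
$$
This equals $2(F_\epsilon(\{0\})-F_\epsilon(L))/\nu$, and it does not decrease when $\epsilon$ decreases. By (3), $\mathcal E_{\epsilon_k}(L^{(k)})$ is nondecreasing in $k$. The next lemma is proved in Section 5.1.

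**Lemma 5 (Energy).** *W.h.p. there is a number $\mathcal E_0$ such that, for all $L$ and $0<\epsilon\le\max(q(L),1/2)$,*
$$
\mathcal E^{\rm out}_\epsilon(L)=\mathcal E_0+\langle W,P_L\rangle+O(\lambda d\eta),\qquad0\le\mathcal E^{\rm in}_\epsilon(L)\le2\lambda d\,(1-s(L)+o(1)).
$$
*If $(L,\epsilon)$ is admissible and $\|P_\star P_L\|_F\le1$, then $\mathcal E^{\rm in}_\epsilon(L)=\lambda\|P_\star P_L\|_F^2+o(\lambda)$.*

*Proof of Theorem 2.* Write $M=M_\lambda$. By Lemma 1(a), for a suitable $C$,
$$
K:=2+C\eta-W-P_\star\qquad\text{satisfies}\qquad0\preceq K\preceq5 .
$$

**Case (i) of part (b).** Start from the span of $U_e$, whose energy is at least $\mathcal E_0+(2-o(1))d$. Lemma 1(a) and the Cauchy–Schwarz inequality give $\langle W,P_L\rangle\le d(2s(L)+C\eta)$ for every $L$. Apply Lemma 5 at $L^{(k)}$ with $\epsilon=\min(\epsilon_{k-1},1/2)$. Monotonicity of the energy gives
$$
2-o(1)\le2s_k+2\lambda(1-s_k)\qquad\text{for all }k\ge1 .
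$$
Hence $s_k=1-o(1)$ uniformly in $k$.

**Part (a).** By case (i), we may assume $\lambda>1-\delta/2$. Then $\kappa\ge c$, $\lambda\le C\kappa$ and $\mu_1(M)\le2+(1-\delta)\kappa+C\eta$. Since $U_e^\top KU_e=O(\eta)$, we have $KU_e=o(1)$, and so $MU_e=2U_e+o(1)$.

Start from the span of $U_e$, and suppose that $P_{L^{(j)}}=U_eU_e^\top+o(1)$ for $j\le k$. The pair at time $k$ is admissible, and (5) gives
$$
BU_e=(2+\kappa)U_e+o(\kappa),\qquad\mu_{d+1}(B)\le\mu_1(M)+o(\kappa).
$$
By (2), the same approximation holds at time $k+1$. Induction over a fixed number of steps proves (a).

**Cases (ii) and (iii) of part (b).** Let $|\cdot|$ denote the operator norm in case (ii) and the Frobenius norm in case (iii). Write $V=V_\lambda$, $\alpha=\alpha_\lambda$ and $g=g(\lambda)$. By (1),
$$
c\lambda\le g\le(1-\delta)\kappa .
$$
In case (iii) this implies $\nu\ge cD$, and so $d\eta\to0$. In both cases, a matrix with $d$ columns that is $O(\lambda\eta)$ therefore has $|\cdot|$-norm $o(\lambda)$.

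Let $\varrho>0$ be a small constant. The constants $C$ below do not depend on it. For each $d\times d$ matrix $X_0$ with $|X_0|\le\varrho$, start FMS-DS from the frame
$$
U_0=U_e(I-X_0^\top X_0)^{1/2}+VX_0 .
$$
We will choose frames $U_k$ for the iterates and follow the coordinates $X_k=V^\top U_k$.

*Claim A. If $|P_\star U_j|\le1/2$ for $j\le k$ and $|X_k|\le\varrho$, then $|P_\star U_k|\le4\varrho$ and $|(M-2)U_k|\le C\lambda\varrho$.*

Drop the index $k$. The hypothesis makes all pairs so far admissible with $c_*=c_0/2$. In case (ii), $V=U_\star+o(1)$ and $\|W\|\le3$, so the claim is immediate.

In case (iii), Lemma 5 shows that these iterates have energy $\mathcal E_0+\langle M,P_L\rangle+o(\lambda)$. Initially,
$$
\langle M,U_0U_0^\top\rangle=2d+g|X_0|^2+o(1).
$$
So $\langle M,UU^\top\rangle\ge2d-o(\lambda)$. With $\omega=|P_\star U|$ and $h^2=\operatorname{tr}(U^\top KU)$, this reads
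$$
h^2\le(\lambda-1)\omega^2+o(\lambda). \tag{8}
$$
Lemma 1(c) gives
$$
KV=-gV+(\lambda-1)\alpha U_\star+O(\eta),\qquad V^\top KV=(1-1/\lambda)^2+O(\eta).
$$
Multiply the first identity by $U^\top$, and use $|U^\top KV|\le h\,\|V^\top KV\|^{1/2}$. We obtain
$$
(\lambda-1)\alpha\,\omega\le(1-1/\lambda+o(1))\,h+g\varrho+o(1).
$$
Since $\lambda\alpha\ge\sqrt{\lambda^2-1}$, combining this with (8) gives
$$
\omega\le\frac{\omega}{\sqrt{\lambda+1}}+\varrho+o(1).
$$
Thus $\omega\le4\varrho$. Finally, $|(M-2)U|\le\sqrt5\,h+\lambda\omega+o(1)\le C\lambda\varrho$. This proves Claim A.

*Claim B. Under the same hypotheses, $\mu_d(B)>\mu_{d+1}(B)$ at time $k$, the frame*
$$
U_{k+1}=P_{L^{(k+1)}}U_k\,\big(U_k^\top P_{L^{(k+1)}}U_k\big)^{-1/2}
$$
*is well defined, and $|P_\star U_{k+1}|\le1/2$. If $|X_k|=\varrho$, then $|X_k+\tau(X_{k+1}-X_k)|>\varrho$ for every $\tau>0$.*

Use primes for time $k+1$. By Claim A, $1-s^2\le16\varrho^2$. Lemmas 3(c) and 4 then give $B=M+\kappa UU^\top+E_1$, where
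$$
\|E_1\|\le C\lambda\varrho^2,\qquad|E_1\widetilde U|\le C\lambda\varrho^2|P_\star\widetilde U|+o(\lambda)\quad\text{for every frame }\widetilde U .
$$
The second bound holds because $H_{L,\epsilon}-\lambda P_\star$ vanishes on $L_\star^\perp$. Hence $BU=(2+\kappa)U+R$ with $|R|\le C\lambda\varrho$. For small $\varrho$,
$$
\mu_{d+1}(B)\le\mu_1(M+E_1)\le2+\kappa-\delta\kappa/2<2+\kappa-C\lambda\varrho\le\mu_d(B).
$$
By (2), $|Q_{L'}U|\le\beta:=C\lambda\varrho/\kappa\le C\varrho$. So $G=U^\top P_{L'}U$ satisfies $|I-G|\le\beta^2$. It follows that $U'$ is defined, $U^\top U'=G^{1/2}$ and $|U'-U|\le2\beta$. In particular, $|P_\star U'|$ and $|X'|$ are at most $C\varrho\le1/2$.

Since $\kappa\beta^2\le C\lambda\varrho^2$, we have $\Lambda=U'^\top BU'=2+\kappa+O(\lambda\varrho)$. Multiplying $BU'=U'\Lambda$ by $V^\top$ gives
$$
(2+g)X'+\kappa XG^{1/2}+V^\top E_1U'+O(\eta)=X'\Lambda .
$$
Rearranging,
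$$
X'-X=\frac{gX+R'}{\kappa-g},\qquad|R'|\le C\lambda\varrho^2+o(\lambda)<g\varrho,
$$
for small $\varrho$. The last assertion of Claim B follows from the triangle inequality.

By induction, both claims apply for as long as $X_0,\dots,X_k$ stay in the closed ball $\mathcal B=\{|X|\le\varrho\}$. The quantile is continuous in $L$ and the spectral gaps are strict. So $X_1,\dots,X_{k+1}$ are defined and continuous near such an $X_0$.

Suppose that every orbit leaves $\mathcal B$. Join consecutive $X_k$ by segments, and map $X_0$ to the first point at which this path meets $\partial\mathcal B$. The path leaves $\mathcal B$ immediately after that point. If the point is a vertex, this follows from Claim B. If it is interior to a segment, it follows from convexity of the norm.

The hitting time is therefore continuous in $X_0$, and our map is a continuous retraction of $\mathcal B$ onto $\partial\mathcal B$. Brouwer's theorem forbids such a map. Hence some orbit stays in $\mathcal B$ forever. On this orbit $\|P_\star U_k\|\le1/2$, so $s_k\ge\sqrt3/2$ for all $k$. ∎

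### 4.3 Random and PCA Initializations

The initializations in Theorem 2 depend on the data. The bias also affects a random start, though at a different threshold.

**Theorem 3.** *Suppose that $\lambda$ and $\kappa$ converge to fixed finite limits, denoted by the same letters, with $\lambda>1$.*

(a) *Let $L^{(0)}$ be uniformly random and independent of the data. If $\lambda>\kappa$, then w.h.p. the orbit of FMS-DS satisfies both conclusions of Theorem 1. If $\lambda<\kappa$, then for each fixed $k$, w.h.p. $s_k=1-o(1)$.*

(b) *Let $L^{(0)}$ be the PCA subspace. If $\sigma\lambda>1$, then w.h.p. the orbit satisfies both conclusions of Theorem 1.*

The proof is in Section 5.2. For example, take $\sigma=1$ and $N=4D^3$. Then PCA initialization succeeds for $\lambda>1$, the threshold for a random initialization is $2$, and the threshold for all initializations is $2+\sqrt3$.

### 4.4 Removing the Bias

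**Theorem 4.** *If $\lambda\ge1+\delta$, then debiased FMS-DS satisfies both conclusions of Theorem 1, with no condition on $\kappa$. If $\lambda\le1-\delta$, then w.h.p. every orbit with $L^{(0)}\perp L_\star$ has $\inf_ks_k=1-o(1)$.*

*Proof.* The proof of Theorem 1 uses the algorithm only through the smoothing rule and Lemma 4. So it applies to the debiased update with $\kappa$ replaced by zero.

Now let $\lambda\le1-\delta$, and suppose $s_j\ge1-\delta/2$ for $j\le k$. Then $B=M_\theta+o(1)$ with $\theta\le1-\delta/2$. By Lemma 1(a) and (d), every unit $v\in L^{(k+1)}$ satisfies
$$
2-o(1)\le v^\top Bv\le2-(1-\theta)\|P_\star v\|^2+o(1).
$$
So $s_{k+1}=1-o(1)$, with an error independent of $k$. Induction completes the proof. ∎

## 5 Additional Proofs

### 5.1 Proofs of the Lemmas

We use two standard Gaussian facts (see Vershynin, 2018). Let $G$ be a $p_1\times p_2$ standard Gaussian matrix with $p_1\ge p_2$.

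- With probability at least $1-2e^{-u^2/2}$, its singular values are within $\sqrt{p_2}+u$ of $\sqrt{p_1}$.
- For a set $T$ of unit vectors, with probability at least $1-e^{-u^2/2}$,
$$\sup_{v\in T}\|Gv\|\le\sqrt{p_1}+\mathbb E\sup_{v\in T}z^\top v+u,$$
where $z$ is a standard Gaussian vector. This is Gordon's inequality combined with Gaussian concentration.

*Proof of Lemma 1.* The first fact places the singular values of $Y$ within $1+C\eta$ of $\nu$. Since $1/\nu\le\eta$, this bounds $\|W\|$.

Apply the second fact to the unit vectors with $\|Q_\star v\|\le b$, for each $b\in\{1/D,2/D,\dots,1\}$, with $u=C\sqrt{\log N}$. The expected supremum is at most $b\sqrt D+\sqrt d$. Hence w.h.p. $\|Y^\top v\|\le\nu+\|Q_\star v\|+C\eta$ for all unit $v$. Squaring gives the bound on $v^\top Wv$. The last claim of (a) follows from $\max_b\{2b+\theta(1-b^2)\}=2+g(\theta)$.

For the remaining parts, let $\ell=\lceil1/\eta\rceil$. Let $\Gamma_0$ be a $D\times p$ frame independent of $Y$, with $p\le2d$. For $0\le j\le2\ell$, define frames $Z_j,\Gamma_{j+1}$ and positive definite $p\times p$ matrices $A_j,T_j$ by the polar decompositions
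$$
\Big(I-\sum_{i<j}Z_iZ_i^\top\Big)Y^\top\Gamma_j=Z_jA_j,\qquad
\Big(I-\sum_{i\le j}\Gamma_i\Gamma_i^\top\Big)YZ_j=\Gamma_{j+1}T_j .
$$
At each stage, the compression of $Y$ to the orthogonal complements of the frames it has already multiplied is Gaussian and independent of the past. So, conditionally, the left sides are $(N-jp)\times p$ and $(D-(j+1)p)\times p$ matrices with independent $\mathcal N(0,1/D)$ entries. Since $\ell p/D\le C\eta$, the first fact and a union bound give $A_j=\nu+O(\eta)$ and $T_j=1+O(\eta)$ for all $j$.

The construction yields
$$
Y^\top\Gamma_j=Z_jA_j+Z_{j-1}T_{j-1},\qquad YZ_j=\Gamma_jA_j+\Gamma_{j+1}T_j,
$$
where terms with index $-1$ vanish. Therefore
$$
W\Gamma_j=\Gamma_{j-1}(1+O(\eta))+\Gamma_j\,O(\eta)+\Gamma_{j+1}(1+O(\eta)). \tag{9}
$$
Let $\mathcal H$ be the space of square-summable sequences $(w_j)_{j\ge0}$. Define $(Jw)_j=w_{j-1}+w_{j+1}$, with $w_{-1}=0$, and $\mathcal U(w)=\sum_{j\le\ell}w_j\Gamma_j$. The frames $\Gamma_j$ are mutually orthogonal, so (9) gives
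$$
\|W\mathcal U(w)-\mathcal U(Jw)\|\le C\eta\|w\|+|w_\ell|+|w_{\ell+1}|. \tag{10}
$$

Take $\Gamma_0=U_\star$. Part (b) is (9) with $j=0$.

For (c), let $\zeta=(1,0,0,\dots)$ and $v_\theta=\sqrt{1-\theta^{-2}}\,(\theta^{-j})_{j\ge0}$. Direct calculation gives
$$
(J+\theta\zeta\zeta^\top)v_\theta=(2+g(\theta))v_\theta. \tag{11}
$$
Let $V_\theta$ be $\mathcal U(v_\theta)$ rescaled to a frame. Then $\alpha_\theta^2=(1-\theta^{-2})/(1-\theta^{-2\ell-2})$, which satisfies the stated bounds. By (10) and (11),
$$
M_\theta V_\theta=(2+g(\theta))V_\theta+O(\eta).
$$
So $M_\theta$ is within $O(\eta)$ of a block diagonal matrix with one block equal to $(2+g(\theta))I_d$. We also have $\mu_{d+1}(M_\theta)\le\|W\|$, $M_\theta\succeq W$ and $g(\theta)\ge c$. Hence the other block has norm at most $2+C\eta$. Clipping its spectrum to $[-2,2]$ gives $\widehat M_\theta$.

For (d), take $U_e=\ell^{-1/2}\sum_{\ell<j\le2\ell}\Gamma_j$ and use (9). ∎

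*Proof of Lemma 2.* Part (b) follows from the first Gaussian fact and a union bound over the at most $N^k$ index sets of each size $k$.

The norm bounds in (c) hold because $\log N=o(D)$. If $t(L)\le1/4$, they give $\|Q_Ly_j\|\ge0.9-1.1/4>1/2$. In general, let $\mathcal I$ index the outliers with $\|Q_Ly_j\|<1/2$. Each has $\|P_Ly_j\|^2\ge1/2$, so (b) gives
$$
|\mathcal I|/2\le Cd\,(1+|\mathcal I|\log N/D).
$$
Since $d\log N=o(D)$, we get $|\mathcal I|\le Cd$.

For (a), fix $L$ and a unit vector $u$. Put $b=\sqrt{D/m}$ and $\xi=(\psi(r)-b)(u^\top y)^2$, where $r=\|Q_Ly\|$. We have
$$
|\psi(r)-b|\le\min\big(2,\ 4|r-1/b|\big).
$$
Gaussian concentration of $r$ gives $\mathbb E(\psi(r)-b)^4\le C/D^2$. By the Cauchy–Schwarz inequality, for $k\ge2$,
$$
\mathbb E|\xi|^k\le2^{k-2}\,\frac CD\,\big(\mathbb E(u^\top y)^{4k}\big)^{1/2}\le\frac{k!}2\,\frac C{D^3}\Big(\frac CD\Big)^{k-2}.
$$
Bernstein's inequality shows that, with probability at least $1-2e^{-\tau}$,
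$$
\Big|\sum_j(\xi_j-\mathbb E\xi)\Big|\le C\Big(\sqrt{\frac{N\tau}{D^3}}+\frac\tau D\Big).
$$
For $\tau=CdD\log N$, the right side is $O(\nu\eta)$. This choice allows a union bound over a $1/N$-net of the pairs $(P_L,u)$. On the event in (c), the sum and its expectation are $CN$-Lipschitz in $(P_L,u)$. The bound therefore extends to all pairs.

Adding back $b(YY^\top-\nu^2)=\nu(W+O(\eta))$ gives
$$
\sum_j\psi(\|Q_Ly_j\|)\,y_jy_j^\top=N\,\mathbb E[\psi(r)yy^\top]+\nu(W+O(\eta)).
$$
Replacing $\psi(r)$ by $1/r$ in the expectation costs at most $N\,\mathbb E[\mathbf 1_{r<1/2}\|y\|^2/r]\le CNe^{-cD}=o(1)$. Formula (4) completes the proof. ∎

*Proof of Lemma 3.* Write $x_i=\sigma U_\star z_i/\sqrt d$ with standard Gaussian $z_i\in\mathbb R^d$, and let $\operatorname{av}$ denote the average over $i$. Assumption 1 gives $n_{\rm in}=\lambda d\nu/\sigma\gg d^2\log d$. W.h.p. the following three statements hold.

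- (I) $\operatorname{av}z_iz_i^\top=I+o(1)$.
- (II) $\operatorname{av}(z_i^\top Az_i-\operatorname{tr}A)^2\le12\|A\|_F^2$ for all symmetric $A$. In particular, $\operatorname{av}(u^\top z_i)^4\le C$ for all unit $u$.
- (III) For every unit $u$, at most $\gamma_0n_{\rm in}/4$ indices satisfy $|u^\top z_i|\le\gamma_0/8$.

Statement (I) is the first Gaussian fact. Statement (III) is the uniform law of large numbers for slabs, which have VC dimension $O(d)$. Each slab in question has probability at most $\gamma_0/10$.

For (II), regard $z_iz_i^\top-I$ as a vector in the space of symmetric matrices. Its covariance is twice the identity. W.h.p. all these vectors have squared norm at most $R=C(d+\log n_{\rm in})^2$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1), applied to their truncated outer products, bounds the remaining failure probability by $d^2\,2^{-12n_{\rm in}/R}\to0$.

(a) Let $A=U_\star^\top Q_LU_\star$. Then $r_i^2=\sigma^2z_i^\top Az_i/d$, $\operatorname{tr}A=ds^2$ and $\|A\|_F^2\le ds^2t^2$. Combine (II) with $|r_i-\sigma s|\le|r_i^2-\sigma^2s^2|/(\sigma s)$.

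(b) By (a) and Chebyshev's inequality, for large $C_0$ more than $\gamma_0n_{\rm in}=\gamma n$ inliers have $r_i\le\sigma s+C_0t/\sqrt d$. This is the upper bound.

For the lower bound, diagonalize $A$ to write $r_i^2=\sigma^2s^2\sum_jp_j(u_j^\top z_i)^2$, with $p_j\ge0$ and $\sum_jp_j=1$. By (III) and Markov's inequality, at most $\gamma n/2$ indices satisfy
$$
\sum_jp_j\mathbf 1\{|u_j^\top z_i|\le\gamma_0/8\}\ge\tfrac12 .
$$
All other indices have $r_i\ge\sigma\gamma_0s/12$. By Lemma 2(c), at most $Cd\le\gamma n/2$ outliers are closer than $1/2$ to $L$. So $c_0=\min(\sigma\gamma_0/12,1/2)$ works.

(c) Let $\tilde r_i=\max(r_i,\epsilon)$. The hypothesis on $\epsilon$ gives $|\tilde r_i-\sigma s|\le|r_i-\sigma s|+C_0t/\sqrt d$. By (a), (II) and the Cauchy–Schwarz inequality,
$$
\operatorname{av}(u^\top z_i)^2\,|\tilde r_i-\sigma s|\le Ct/\sqrt d\qquad\text{for all unit }u. \tag{12}
$$
The quadratic form of $H_{L,\epsilon}$ at $U_\star u$ is
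$$
\lambda\sigma\operatorname{av}\frac{(u^\top z_i)^2}{\tilde r_i}\ \ge\ \lambda\sigma\,\frac{\big(\operatorname{av}(u^\top z_i)^2\big)^2}{\operatorname{av}(u^\top z_i)^2\tilde r_i}\ \ge\ \frac{(1-o(1))\lambda}{s+C_1t/\sqrt d}.
$$
The second estimate in (c) follows from (I), (12) and $|1/\tilde r_i-1/(\sigma s)|\le|\tilde r_i-\sigma s|/(\epsilon\sigma s)$. ∎

*Proof of Lemma 4.* By Lemma 2(a), it suffices to bound the effect of replacing the true outlier weights by $\psi$.

Suppose $\epsilon>1/2$. Then $s\ge c$ by Lemma 3(b). The weights differ by at most $2$, and only for outliers at distance less than $\epsilon\le q(L)$. There are at most $\gamma n\le n_{\rm in}$ of these. By Lemma 2(b), they contribute at most $C(1+n_{\rm in}\log N/D)/\nu\le C\eta(1+\lambda)$ to $\|E\|$.

Suppose $\epsilon\le1/2$. The weights differ only for the at most $Cd$ outliers at distance less than $1/2$. If there are any, then $t>1/4$, so $\epsilon\ge c_*s\ge c_*/(4\sqrt d)$. By Lemma 2(b), they contribute at most $C\sqrt d/(c_*\nu)\le C\eta/c_*$.

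For the debiased matrix, take the inner product of Lemma 2(a) with $Q_L$. Together with Lemma 2(c), this gives $\sum_j\|Q_Ly_j\|=am+O(\nu m)$. Lemma 3(a) gives $\sum_ir_i\le Cn_{\rm in}s$. Hence
$$
\frac{F(L)}{\nu\,m(m-1)}=\kappa+O\big(\eta(1+\lambda s)\big),
$$
and the correction cancels $\kappa P_L$ up to the allowed error. ∎

*Proof of Lemma 5.* Any two subspaces are joined by a geodesic of projectors $P(\tau)$, $0\le\tau\le1$, whose derivative $\dot P$ has nuclear norm at most $\pi d$. Along it, $\langle I,\dot P\rangle=\langle P,\dot P\rangle=0$. By Lemma 2(a),
$$
\frac{d}{d\tau}\mathcal E^{\rm out}_{1/2}=\frac1\nu\sum_j\psi(\|(I-P)y_j\|)\,y_j^\top\dot Py_j=\langle W,\dot P\rangle+O(d\eta).
$$
Integration proves the first formula for $\epsilon=1/2$.

Changing $1/2$ to $\epsilon$ affects only the outliers at distance less than $\max(\epsilon,1/2)$. There are at most $n_{\rm in}$ of them. Each integral changes by at most $\|y_j\|-\|Q_Ly_j\|\le2\|P_Ly_j\|^2$. By Lemma 2(b), the total change is $O(\lambda d\eta)$.

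Next, $0\le\mathcal E^{\rm in}_\epsilon(L)\le(2/\nu)\sum_i(\|x_i\|-r_i)$. Apply Lemma 3(a) to $L$ and to a subspace $L_\perp$ orthogonal to $L_\star$, for which the distances are $\|x_i\|$. This gives the second formula.

Finally, bound the denominator in each integral by its values at the two endpoints:
$$
\langle H_{L_\perp,\epsilon},P_L\rangle\le\mathcal E^{\rm in}_\epsilon(L)\le\langle H_{L,\epsilon},P_L\rangle .
$$
If $\|P_\star P_L\|_F\le1$, then $s(L)=1-o(1)$. For an admissible pair, Lemma 3(c) shows that both matrices equal $\lambda P_\star+o(\lambda)$. Both vanish on $L_\star^\perp$, so the last claim follows. ∎

### 5.2 Proof of Theorem 3

If $\kappa=0$, Theorem 1 applies, so assume $\kappa>0$. We reduce the iteration to a deterministic recursion on sequences.

**The limiting recursion.** A uniformly random $L^{(0)}$ satisfies $\|P_\star P_{L^{(0)}}\|=o(1)$ w.h.p. Let $\widehat U$ be a frame of $Q_\star L^{(0)}$. For part (b), let $\widehat U$ be any fixed frame orthogonal to $L_\star$.

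Run the construction in the proof of Lemma 1 from $\Gamma_0=[U_\star,\widehat U]$, and split each block into halves, $\Gamma_j=[\Gamma_j',\Gamma_j'']$. For $w=(w',w'')\in\mathcal H\oplus\mathcal H$, put
$$
\mathcal U(w)=\sum_{j\le\ell}(w'_j\Gamma'_j+w''_j\Gamma''_j).
$$
Let $J$ act on both summands. We place $\zeta$ and $v_\theta$ in the first summand unless stated otherwise. For fixed $w$ and $\tilde w$, orthogonality and (10) give
$$
\mathcal U(w)^\top\mathcal U(\tilde w)=\langle w,\tilde w\rangle I+o(1),\qquad W\mathcal U(w)=\mathcal U(Jw)+o(1).
$$
For a unit vector $w$, write $L\approx w$ if $P_L=\mathcal U(w)\mathcal U(w)^\top+o(1)$. In that case $s(L)\to s(w):=(1-\langle w,\zeta\rangle^2)^{1/2}$. Let $\mathcal M_\theta=J+\theta\zeta\zeta^\top$.

Suppose that $L^{(j)}\approx w^j$ with $s(w^j)>0$ for all $j\le k$, where $k$ is fixed. The pair at time $k$ is then admissible for some fixed $c_*$. Put $\theta_k=\lambda/s(w^k)$. By (5), for each fixed $w$,
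$$
B\,\mathcal U(w)=\mathcal U(\mathcal A_kw)+o(1),\qquad\mathcal A_k=\mathcal M_{\theta_k}+\kappa\,w^k(w^k)^\top .
$$
By (2), we have $L^{(k+1)}\approx w^{k+1}$ whenever $w^{k+1}$ is a unit eigenvector of $\mathcal A_k$ whose eigenvalue exceeds $\limsup\mu_{d+1}(B)$. Since $\kappa P_{L^{(k)}}$ has rank $d$, Lemma 1(a) gives
$$
\mu_{d+1}(B)\le2+g(\theta_k)+o(1). \tag{13}
$$
Each $\mathcal A_k$ is a finite-rank perturbation of $J$, so its spectrum above $2$ consists of eigenvalues.

**Random start with $\lambda<\kappa$.** Here $w^0=(0,\zeta)$. By (11), $w^1=(0,v_\kappa)$ is an eigenvector of $\mathcal A_0$ with eigenvalue $2+g(\kappa)>2+g(\lambda)$.

If $w^k$ lies in the second summand, then $\theta_k=\lambda$ and $\mathcal A_k$ preserves that summand. Let $w^{k+1}$ be its top eigenvector there. The corresponding eigenvalues are nondecreasing in $k$, because
$$
\langle w^{k+1},\mathcal A_{k+1}w^{k+1}\rangle=\langle w^{k+1},Jw^{k+1}\rangle+\kappa\ge\langle w^{k+1},\mathcal A_kw^{k+1}\rangle .
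$$
They all exceed $2+g(\lambda)$, so (13) gives $L^{(k)}\approx w^k$ for each fixed $k$. Hence $s_k=1-o(1)$.

**Random start with $\lambda>\kappa$, and PCA start.** For the random start, apply Lemma 1(a) with $L^{(0)}$ in place of $L_\star$. At the first step this gives
$$
\mu_{d+1}(B)\le\mu_1(W+\kappa P_{L^{(0)}})+o(1)\le2+g(\max(\kappa,1))+o(1).
$$
The vector $v_\lambda$ is an eigenvector of $\mathcal A_0$ with the larger eigenvalue $2+g(\lambda)$. So $L^{(1)}\approx v_\lambda$.

For PCA, statement (I) gives $\nu^{-1}(\sum_{x\in\mathcal X}xx^\top-\nu^2)=M_{\sigma\lambda}+o(1)$. By (2) and (11), $L^{(0)}\approx v_{\sigma\lambda}$.

In both cases the recursion reaches some $v_\theta$ with $\theta>1$, and we continue it in the first summand. Define
$$
\varphi(w)=\langle w,Jw\rangle+2\lambda(1-s(w)).
$$
Then $\varphi_0:=\varphi(v_\theta)=2+2(\lambda-1)(1-1/\theta)>2$.

Suppose $\varphi(w^k)\ge\varphi_0$ and $s(w^k)\ge\bar s/2$, with $\bar s$ as in Step 2 of the proof of Theorem 1. Since $(1-s^2)/s\ge2(1-s)$,
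$$
\langle w^k,\mathcal M_{\theta_k}w^k\rangle\ge\varphi(w^k)\ge\varphi_0>2. \tag{14}
$$
The operator $\mathcal M_{\theta_k}$ is at most $2$ on the orthogonal complement of $v_{\theta_k}$, so $\langle w^k,v_{\theta_k}\rangle\ne0$. The top eigenvalue $z_k$ of $\mathcal A_k$ therefore exceeds $2+g(\theta_k)$. By (13), its eigenvector $w^{k+1}$ satisfies $L^{(k+1)}\approx w^{k+1}$. The inequality $2(s-s')\ge(s^2-s'^2)/s$ and the maximality of $w^{k+1}$ give
$$
\varphi(w^{k+1})-\varphi(w^k)\ge\langle w^{k+1},\mathcal M_{\theta_k}w^{k+1}\rangle-\langle w^k,\mathcal M_{\theta_k}w^k\rangle\ge\kappa\big(1-\langle w^k,w^{k+1}\rangle^2\big).
$$
So the recursion continues for as long as $s(w^k)\ge\bar s/2$.

Suppose it continues forever. Since $\varphi$ is bounded, we can choose signs so that $w^{k+1}-w^k\to0$. The eigenvalue equation then gives
$$
\big(\mathcal M_{\theta_k}-(z_k-\kappa)\big)w^{k+1}\to0 .
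$$
By (14), $z_k-\kappa\ge\varphi_0>2$. So the component of $w^{k+1}$ orthogonal to $v_{\theta_k}$ tends to zero, which gives $s(w^{k+1})-s(w^k)/\lambda\to0$. We also have $s(w^{k+1})-s(w^k)\to0$. Together these contradict $s(w^k)\ge\bar s/2$.

Hence $s(w^k)<\bar s/2$ at some fixed time $k$, and w.h.p. $s_k<\bar s$. Steps 1, 2 and 4 of the proof of Theorem 1 finish the argument. ∎

## 6 Conclusion

In the high-dimensional Haystack model, a step of FMS-DS is a spiked eigenproblem with two feedback terms. The inliers give a spike that grows as the error shrinks, which produces the rate $1/\lambda$. The outliers give a shift toward the current iterate, which produces the threshold $\lambda+1/\lambda=2+\kappa$. Subtracting the shift removes the extra cost of an arbitrary initialization.

Several cases remain open. For bounded $\lambda$ that is close to one, or that exceeds one while $d^3\log N\gtrsim D$, we have proved stalling for any fixed time but not forever. We do not know whether almost every initialization eventually converges when $1<\lambda<\lambda_c$. The thresholds for fixed $d$, for $d$ proportional to $D$, for anisotropic data and for affine subspaces are also undetermined.
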